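# NECESSARY AND SUFFICIENT CONDITIONS FOR ALMOST SURE CONVERGENCE OF THE STABLE TAIL EMPIRICAL DEPENDENCE FUNCTION

Claude

*Autonomous unpublished manuscript*

**Abstract**

For i.i.d. random vectors with continuous marginals and a stable tail dependence function, we determine exactly which intermediate sequences $k(n)$ make the stable tail empirical dependence function converge almost surely to that function, uniformly on bounded sets. For non-decreasing $k(n)$, the known sufficient condition $k/\log\log n\to\infty$ is necessary if some pairwise tail dependence coefficient lies strictly between 0 and 1, and can be weakened otherwise. We also characterize the distributions for which every intermediate sequence works, and find all almost sure limit points when $k\sim c\log\log n$.

**Key words.** Multivariate extreme value, stable tail dependence function, strong consistency, series criterion, limit set

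## 1. Introduction and Theorems

Let $X_1,X_2,\dots$ be i.i.d. random vectors in $\mathbb R^m$, $m\ge2$, whose distribution function $F$ has continuous marginals $F_1,\dots,F_m$. Let $U_\nu$ be the vector with coordinates $U_\nu^{(i)}=1-F_i(X_\nu^{(i)})$, and let $U=U_1$. Write $e_1,\dots,e_m$ for the unit vectors, $\mathbf 1$ for their sum, and $E=[0,\infty]^m\setminus\{(\infty,\dots,\infty)\}$. For $y\in[0,\infty)^m$ put
$$A(y)=\{u\in E: u_i\le y_i\text{ for some }i\},\qquad \tilde F(y)=P(U\in A(y)).$$
Throughout the paper $F$ is assumed to have a stable tail dependence function (STDF) $L$, that is,
$$\lim_{t\downarrow0}t^{-1}\tilde F(tx)=L(x),\qquad x\in[0,\infty)^m.\tag{1.1}$$

Let $R^{(i)}_{\nu,n}$ be the rank of $U^{(i)}_\nu$ among $U^{(i)}_1,\dots,U^{(i)}_n$. The empirical STDF based on $q$ extremes and its error are
$$L_{n,q}(x)=\frac1q\#\{\nu\le n: R^{(i)}_{\nu,n}\le qx_i\text{ for some }i\},\qquad D_{n,q}(T)=\sup_{x\in[0,T]^m}|L_{n,q}(x)-L(x)|.\tag{1.2}$$
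We write $L_n=L_{n,k(n)}$, where the integers $k=k(n)$ form an intermediate sequence:
$$1\le k(n)\le n,\qquad k(n)\to\infty,\qquad k(n)/n\to0.\tag{1.3}$$
Our question is when
$$D_{n,k(n)}(T)\to0\quad\text{almost surely, for every }T>0.\tag{1.4}$$

The bivariate estimator and its weak consistency are due to Huang [9]. Qi [11] proved (1.4) under the condition $k/\log\log n\to\infty$. Strong consistency of the empirical tail copula and of a smoothed version is proved in [13] and [4], and strong approximations are given in [2], all under growth conditions on $k$. Finite-sample bounds can be found in [8] and [3]. Summing these over $n$ requires $k/\log n\to\infty$.

In one dimension, $\log\log n$ is known to be the critical order for intermediate order statistics [10] and for the Hill estimator [5]. For (1.4), we know of no earlier necessary condition, and of no sufficient condition weaker than Qi's.

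The exact condition turns out to depend on $F$. For $0<t\le1$ define
$$\lambda_{ab}(t)=t^{-1}P(U^{(a)}\le t,\ U^{(b)}\le t),\qquad v(t)=\max_{a<b}\lambda_{ab}(t)\big(1-\lambda_{ab}(t)\big)\le\tfrac14 .$$
As $t\downarrow0$, $\lambda_{ab}(t)$ tends to the tail dependence coefficient $\lambda_{ab}=2-L(e_a+e_b)$. We call $L$ *degenerate* if every $\lambda_{ab}$ is 0 or 1, or equivalently if $v(t)\to0$.

**Theorem 1.1.** Assume (1.1) and (1.3), and let $k(n)$ be non-decreasing. Then (1.4) holds if and only if
$$\sum_{n=1}^\infty\frac1n\,v\Big(\frac{k(n)}n\Big)^{\varepsilon k(n)}<\infty\quad\text{for every }\varepsilon>0.\tag{1.5}$$
In that case, for every $T>0$ and every sequence $K(n)\ge k(n)$ with $K(n)/n\to0$,
$$\max_{k(n)\le q\le K(n)}D_{n,q}(T)\to0\quad\text{almost surely.}\tag{1.6}$$

Statement (1.6) covers any data-driven choice of $q$ in the given range.

**Corollary 1.1.** Assume (1.1).

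(a) Let $L$ be non-degenerate, and let $k(n)$ be non-decreasing and satisfy (1.3). Then (1.4) holds if and only if $k/\log\log n\to\infty$.

(b) Relation (1.4) holds for every sequence satisfying (1.3) if and only if $\int_0^1v(t)^r\,dt/t<\infty$ for some $r>0$.

Every Gaussian copula satisfies the condition in (b). Indeed, standard normal variables with correlation $\varrho\in(-1,1)$ both exceed $z>0$ with probability at most $e^{-z^2/(1+\varrho)}$. Pairs with $\varrho=\pm1$ contribute nothing to $v$ near zero. Hence $v(t)=O(t^\beta)$ for some $\beta>0$.

Thresholds between those of (a) and (b) occur as well. Let $V$ be uniform on $(0,1)$, and let $\phi:(0,1)\to[0,1]$ be measurable with $\phi(t)=1/\log\log(1/t)$ near zero. Given $V$, let $X_1=(1/V,1/V)$ with probability $\phi(V)$, and otherwise let $X_1$ be $(1/V,V)$ or $(V,1/V)$ with equal probabilities. Then $v(t)\sim2\phi(t)$. For non-decreasing $k$, condition (1.5) becomes $k\log\log\log n/\log\log n\to\infty$.

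We next drop monotonicity. Put
$$N_j=\{n:2^j\le n<2^{j+1}\},\qquad \kappa_j=\min_{n\in N_j}k(n),\qquad \theta=\inf\Big\{\sigma>0:\sum_{j\ge0} e^{-\sigma\kappa_j}<\infty\Big\}\in[0,\infty].$$
Qi's condition implies $\theta=0$, and $k\sim c\log\log n$ gives $\theta=1/c$. Let $\mathcal Y$ be the set of points of $[0,1]^m$ with at most two non-zero coordinates, and set
$$\rho_{n,q}(T)=\max_{y\in\mathcal Y}\ \big(1-\tilde F(y)\big)^n\Big(1+\frac nq\tilde F(y)\Big)^{Tq}\Big(\frac nq\big|\tilde F(y)-L(y)\big|\Big)^{q/T}.\tag{1.7}$$

**Theorem 1.2.** Assume (1.1) and (1.3).

(a) If $L$ is non-degenerate, then (1.4) holds if and only if $\theta=0$.

(b) If $L$ is degenerate, then (1.4) holds if and only if
$$\sum_{j\ge0}\max_{n\in N_j}\rho_{n,k(n)}(T)<\infty\quad\text{for every integer }T\ge1.\tag{1.8}$$

When the relevant condition fails, there is a $T$ such that $\limsup_n D_{n,k(n)}(T)>0$ almost surely.

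Theorem 1.1 itself does need monotonicity. Take $L$ non-degenerate and $k(n)=\lceil\sqrt n\,\rceil$, except that $k(2^j)=o(\log j)$. Then (1.5) holds but $\theta=\infty$.

Our last theorem describes the limit points of $L_n$. By (1.1), $t^{-1}P(U/t\in\cdot)$ converges vaguely on $E$ to a Radon measure $\Lambda$ with $\Lambda(A(y))=L(y)$ and $\Lambda(u_i\le s)=s$; see [12, Section 5.4]. For measurable $f\ge0$ let
$$H(f)=\int_E(f\log f-f+1)\,d\Lambda .$$
Suppose $H(f)<\infty$ and put $\mu=f\Lambda$. The inequality $f\log f-f+1\ge gf-e^g+1$, with $g=\pm1$, shows that the continuous function $s\mapsto\mu(u_i\le s)$ is finite and tends to infinity. We may therefore define
$$L^f(x)=\mu(A(y)),\quad\text{where } y \text{ satisfies }\mu(u_i\le y_i)=x_i,\ 1\le i\le m.\tag{1.9}$$
The value does not depend on the choice of $y$, and $f\equiv1$ gives $L$.

**Theorem 1.3.** Assume (1.1) and (1.3). The following statements hold almost surely, with limits taken uniformly on bounded sets.

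(a) If $\theta<\infty$, every subsequence of $(L_n)$ has a convergent subsequence, and the set of limit points is $\{L^f:H(f)\le\theta\}$.

(b) If $\theta=\infty$, every $L^f$ with $H(f)<\infty$ is a limit point.

**Corollary 1.2.** Assume (1.1) and (1.3). Let $m=2$, let $L$ be symmetric, and let $0<\lambda=\lambda_{12}<1$. Put
$$I(r)=r\log\frac r\lambda+2(1-r)\log\frac{1-r}{1-\lambda}-(2-r)\log\frac{2-r}{2-\lambda}.$$
Then $\limsup_n(2-L_n(1,1))=\max\{r\in[\lambda,1]:I(r)\le\theta\}$ almost surely.

Theorem 1.3 is a counterpart, for ranks and arbitrary intermediate sequences, of the nonstandard functional laws of Deheuvels and Mason [6,7], where the entropy sets $\{H\le1/c\}$ appear. Passing an entropy through the rank transformation is also the idea behind the large deviation principle in [1]. Uniformity in the threshold was studied for univariate tail processes in [14]. As in [11], we handle irregular $k(n)$ by grouping the integers of a geometric block according to the size of $k(n)$.

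The main new step is the degenerate case, where the criterion depends on the distance between $\tilde F$ and $L$. Section 2 contains four lemmas, and the theorems are deduced from them in Section 3.

## 2. Lemmas

We work on the almost sure event that no coordinate of the sample has ties or zeros. The integer part of $s$ is $[s]$. The letter $C$ denotes constants that may change from line to line and depend only on $m$ and on the parameters $T,T',\delta$. Set
$$\mu_{n,q}=\frac1q\sum_{\nu=1}^n\delta_{nU_\nu/q}.$$

**Lemma 2.1.** Let $H(f)<\infty$ and $\mu=f\Lambda$. Consider a sequence of pairs $(n,q)$ with $q\to\infty$ and $q/n\to0$, along which $\mu_{n,q}(A(y))\to\mu(A(y))$ for all $y$ with dyadic rational coordinates. Then $L_{n,q}\to L^f$ uniformly on bounded sets along this sequence.

**Proof.** The function $\mu(A(y))$ is continuous, so by monotonicity the convergence holds for all $y$. For each $i$, one of the index sets $\{\nu\le n:R^{(i)}_{\nu,n}\le qx_i\}$ and $\{\nu\le n:nU^{(i)}_\nu/q\le y_i\}$ contains the other. Hence, once $q\max_i x_i\le n$,
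$$|L_{n,q}(x)-\mu_{n,q}(A(y))|\le\sum_{i=1}^m|\mu_{n,q}(A(y_ie_i))-x_i|+\frac mq.\tag{2.1}$$
Taking $y$ as in (1.9) gives pointwise convergence. Uniformity follows from $|L_{n,q}(x)-L_{n,q}(x')|\le\|x-x'\|_1+m/q$. ∎

**Lemma 2.2.** Assume (1.3) and $\theta<\infty$. Almost surely, the following holds. Every sequence of pairs $(n,q)$ with $n\to\infty$, $q\ge k(n)$ and $q/n\to0$ has a subsequence along which $L_{n,q}\to L^f$ uniformly on bounded sets, for some $f$ with $H(f)\le\theta$.

**Proof.** For each $j$ and each $q$ with $\kappa_j\le q\le2^j$, introduce the grid points $n_l=2^j+[l2^j/q]$, $0\le l\le q$. For every $\sigma>\theta$,
$$\sum_j\sum_{q\ge\kappa_j}(q+1)e^{-\sigma q}<\infty.\tag{2.2}$$

Let $g$ be continuous with compact support in $E$. As $t\downarrow0$,
$$\Psi_t(g):=t^{-1}\mathbb E\big(e^{g(U/t)}-1\big)\to\Psi(g):=\int(e^g-1)\,d\Lambda .$$
Since $\mathbb E\exp(q\int g\,d\mu_{n,q})\le\exp(q\Psi_{q/n}(g))$, the inequality
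$$\int g\,d\mu_{n_l,q}\le\Psi_{q/n_l}(g)+\sigma\tag{2.3}$$
fails with probability at most $e^{-\sigma q}$. For $S,\delta>0$ and $l<q$, consider also the inequality
$$\#\{\nu\in(n_l,n_{l+1}]:U_\nu\in A(Sq2^{-j}\mathbf 1)\}\le\delta q.\tag{2.4}$$
Its left side is binomial with mean at most $2mS$. For large $q$ it therefore fails with probability at most $(2emS/(\delta q))^{\delta q}\le e^{-\sigma q}$.

Choose a countable family $\mathcal G$ of continuous functions with compact support having two properties. Every such function is a uniform limit of members of $\mathcal G$ supported in a common compact set, and the indicator of every compact set is dominated by a member of $\mathcal G$. By (2.2) and the Borel–Cantelli lemma, almost surely (2.3) and (2.4) fail for only finitely many triples $(j,q,l)$, for each $g\in\mathcal G$ and all rational $\sigma>\theta$, $S$ and $\delta$. Fix such an outcome.

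Given a sequence of pairs $(n,q)$, let $n'$ be the largest grid point not exceeding $n$. Then $n'/n\to1$. By (2.3) the measures $\mu_{n',q}$ are bounded on each compact set, so along a subsequence they converge vaguely to a Radon measure $\mu$. Again by (2.3),
$$\int g\,d\mu-\Psi(g)\le\theta$$
for all continuous $g$ with compact support. By bounded approximation in $L^1(\mu+\Lambda)$, this extends to bounded Borel $g$ with compact support.

Taking for $g$ large multiples of indicators of relatively compact $\Lambda$-null sets shows that $\mu=f\Lambda$ for some $f$. Now take
$$g_S=1_{A(S\mathbf 1)}\max(-S,\min(S,\log f)).$$
The functions $g_Sf-e^{g_S}+1$ are non-negative and tend to $f\log f-f+1$ as $S\to\infty$. Fatou's lemma gives $H(f)\le\theta$.

The compact sets $A(y)$ have $\mu$-null boundaries. Thus $\mu_{n',q}(A(y))\to\mu(A(y))$, and by monotonicity and continuity this is uniform for bounded $y$. By (2.4),
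$$\mu_{n,q}(A(y))-\mu_{n',q}(A(yn'/n))\to0.$$
Lemma 2.1 now applies. ∎

The next lemma supplies all our lower bounds. Let $\mathcal N$ contain at most one integer from each block $N_j$. For $n\in\mathcal N$, let $B_{n,1},\dots,B_{n,d}$ be disjoint Borel sets, let $p_{n,l}=P(U\in B_{n,l})$, and let $z_{n,1},\dots,z_{n,d}$ be non-negative integers. Put $p_n=\sum_lp_{n,l}$ and $z_n=\sum_lz_{n,l}$.

Let $G_n$ be the event that, for every $l$, exactly $z_{n,l}$ of $U_1,\dots,U_n$ lie in $B_{n,l}$. For $z_n\le n$, the multinomial formula gives (with $0^0=1$)
$$P(G_n)\ge(1-p_n)^n\prod_{l=1}^d\frac{((n-z_n)p_{n,l})^{z_{n,l}}}{z_{n,l}!}.\tag{2.5}$$

**Lemma 2.3.** Suppose there are numbers $b_n\to\infty$, $n\in\mathcal N$, such that
$$\sum_{n\in\mathcal N}e^{-b_n}=\infty,\qquad np_n+z_n=O(b_n),\qquad P(G_n)\ge b_n^4e^{-b_n}\ \text{ for large }n.$$
Then almost surely infinitely many of the $G_n$ occur.

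**Proof.** For infinitely many integers $r$, the finite set $\mathcal N_r=\{n\in\mathcal N:r\le b_n<r+1\}$ has at least $e^r/r^2$ elements, since otherwise the series would converge. For such an $r$, list every $r$-th element of $\mathcal N_r$, starting with the first, as $n_1<\dots<n_h$, and put $n_0=0$. Then $h\ge e^r/r^3$ and $n_{i-1}/n_i\le2^{1-r}$.

Let $V_i$ be the event that none of the first $n_{i-1}$ observations lies in $\bigcup_lB_{n_i,l}$. Let $W_i$ be the event that the observations with indices in $(n_{i-1},n_i]$ have the counts prescribed by $G_{n_i}$. Then $V_i\cap W_i=V_i\cap G_{n_i}$. By the union bound and exchangeability,
$$P(V_i)\ge1-n_{i-1}p_{n_i},\qquad P(V_i\mid G_{n_i})\ge1-z_{n_i}n_{i-1}/n_i .$$
Both bounds are at least $1-\eta_r$, where $\eta_r=O(r2^{-r})$. Consequently
$$\sum_{i=1}^hP(W_i)\ge(1-\eta_r)\,h\,r^4e^{-r-1}\ge(1-\eta_r)\,r/e .$$

The $W_i$ are independent, and $V_i$ is independent of $(W_i,\dots,W_h)$. Decomposing according to the last $W_i$ that occurs, as in the Feller–Chung lemma, we obtain
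$$P\Big(\bigcup_{n\in\mathcal N_r}G_n\Big)\ge(1-\eta_r)\,P\Big(\bigcup_{i}W_i\Big)\to1$$
along these $r$. The sets $\mathcal N_r$ are disjoint, so the assertion follows. ∎

For the rest of this section $L$ is degenerate. The relation $\lambda_{ab}=1$ is an equivalence relation, by the triangle inequality for symmetric differences. Given $x$, choose in each class an index with the largest $x_i$ and call it the leader of that class. Bonferroni's inequalities for the events $\{U^{(i)}\le tx_i\}$ show that
$$L(x)=\sum_{\text{leaders }b}x_b.\tag{2.6}$$

For a pair $a<b$ and a corner $(s,t)$, define three *cells*
$$Q_1=\{u_a\le s,\,u_b\le t\},\qquad Q_2=\{u_a\le s,\,u_b>t\},\qquad Q_3=\{u_a>s,\,u_b\le t\}.$$
For $y=se_a+te_b\in\mathcal Y$ write
$$p=\tilde F(y),\quad\Delta=|\tilde F(y)-L(y)|,\quad M=1+\frac{np}q,\quad Y=\frac{n\Delta}q,\quad w=\max(s,t).$$
The quantity maximized in (1.7) is then $(1-p)^nM^{Tq}Y^{q/T}$.

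The number $p$ is the total probability of the three cells. If $\lambda_{ab}=0$, then $\Delta=P(U\in Q_1)$. If $\lambda_{ab}=1$, then $\Delta=\min\{P(U\in Q_2),P(U\in Q_3)\}$. Comparing with the cells at the corner $(w,w)$ gives, for $w>0$,
$$w\le p\le2w,\qquad\Delta\le w\,|\lambda_{ab}(w)-\lambda_{ab}|,\tag{2.7}$$
with equality in the last bound when $s=t$. In particular $Y/M\le\Delta/p\le1$, and $\Delta/p\to0$ uniformly as $p\to0$. Since $np=q(M-1)$ and $e^{-(M-1)/2}M^{T+1}$ is bounded for $M\geq1$, we also have, for $T\geq1$,
$$(1-p)^nM^{Tq}Y^{q/T}\le C^qe^{-np/2}(Y/M)^{q/T}.\tag{2.8}$$

**Lemma 2.4.** Let $L$ be degenerate, let $T\ge1$ be an integer and let $0<\delta<1$. There are positive integers $T',q_0$ and a constant $c>0$ such that, for $q_0\le q\le cn$,
$$P\Big(\max_{n\le n'\le2n}D_{n',q}(T)>\delta\Big)\le2^{-q}\rho_{n,q}(T')+e^{-cn}.$$

**Proof.** We first reduce the problem to pairs of coordinates. For a sample of size $n'$, let $J_{ab}(r)$ be the number of observations whose ranks in coordinates $a$ and $b$ are both at most $r$. For $x\in[0,T]^m$ put $S_i=\{\nu\le n':R^{(i)}_{\nu,n'}\le qx_i\}$.

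If $b$ is the leader of the class of $a$, then $|S_a\setminus S_b|\le r-J_{ab}(r)$ with $r=[qx_a]$. If $a$ and $b$ are distinct leaders, then $|S_a\cap S_b|\le J_{ab}(Tq)$. Bonferroni's inequalities and (2.6) yield
$$qD_{n',q}(T)\le m+\sum_{a<b}\ \max_{1\le r\le Tq}|J_{ab}(r)-\lambda_{ab}r|.$$
Put $z=\lceil\delta q/m^2\rceil\le q$ and let $q$ be large. On the event in the lemma, $|J_{ab}(r)-\lambda_{ab}r|\ge z$ for some pair $a<b$, some $n'\in[n,2n]$ and some $r\le Tq$.

Fix the pair. Let $s$ and $t$ be the $r$-th smallest values of coordinates $a$ and $b$ among the first $n'$ observations. At this corner the cells contain $J_{ab}(r)$, $r-J_{ab}(r)$ and $r-J_{ab}(r)$ of those observations. Hence:

(A) some cell of probability $\Delta$ contains at least $z$ of $U_1,\dots,U_{2n}$;

(B) the three cells together contain at most $2Tq$ of $U_1,\dots,U_n$.

Let $\tau\in(0,1/4)$, to be chosen below. If (B) holds at a corner with $p>\tau$, then in one of the two coordinates at most $Tq$ of the first $n$ values lie below $\tau/2$. By Chernoff's bound this has probability at most $2e^{-n\tau/16}$, provided $Tq\le n\tau/4$.

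Every other corner belongs to one of the compact sets
$$\Gamma_i=\{(s,t):(i-1)/n\le p\le i/n\}\subset[0,i/n]^2,\qquad1\le i\le\tau n+1.$$
Let $\pi_i$ be the probability that (A) and (B) hold at some corner in $\Gamma_i$. Let $\Delta_i,p_i,M_i,Y_i$ be the values at a point of $\Gamma_i$ where $\Delta$ is largest. Then $i\le qM_i$, and $p_i\le2\tau<1/2$ once $n\ge1/\tau$.

Take $\eta>0$ with $\Delta_i\le\eta\le i/n$, and cover $[0,i/n]^2$ by at most $4i^2/(n\eta)^2$ squares of side $\eta$. Fix a square and one of the three types of cell. All cells of that type with corner in the square and probability at most $\Delta_i$ lie in a single set of probability at most $3\eta$, namely one such cell together with two strips of width $\eta$. So (A) forces $z$ observations into one of at most $12i^2/(n\eta)^2$ fixed sets of probability at most $3\eta$.

In (B), round $s$ and $t$ down to multiples of $1/n$. This gives one of at most $4i^2$ fixed sets, each of probability at least $p'=\max(p_i-3/n,0)$, which contains at most $2Tq$ of the first $n$ observations.

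Now sum over both families of sets and over the $z$ indices in (A). At least $n-z$ of the first $n$ observations are independent of the chosen ones. Therefore
$$\pi_i\le\frac{48i^4}{(n\eta)^2}\binom{2n}z(3\eta)^z\,P(Z\le2Tq),$$
where $Z$ is binomial with parameters $n-z$ and $p'$. Since $p'/M_i\le q/n$,
$$P(Z\le2Tq)\le M_i^{2Tq}\,\mathbb EM_i^{-Z}\le M_i^{2Tq}\Big(1-p_i+\frac{4q}n\Big)^{n-z}\le C^qM_i^{2Tq}(1-p_i)^n .$$
Use $\binom{2n}z\le(2en/z)^z$ and $i^6\le q^6M_i^6$, and let $\eta\to\Delta_i$. We obtain
$$\pi_i\le i^{-2}C^q(1-p_i)^nM_i^{2Tq+6}\,Y_i^{z-2},$$
where $C$ does not depend on $\tau$.

Put $\gamma=\delta/(4m^2)$ and choose an integer $T'\ge\max(2T+2,1/\gamma)$. For large $q$ we have $\gamma q\le z-2-q/T'\le q$. With $\omega(\tau)=\sup\{\Delta/p:0<p\le2\tau\}$ we have $Y_i\le M_i\,\omega(\tau)$, so
$$Y_i^{z-2}\le Y_i^{q/T'}M_i^q\,\omega(\tau)^{\gamma q}\qquad\text{and}\qquad\pi_i\le i^{-2}\big(C\omega(\tau)^\gamma\big)^q\rho_{n,q}(T').$$
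Choose $\tau$ so small that $C\omega(\tau)^\gamma\le1/(2m^2)$ for every pair. Summing over $i$ and over the pairs gives the bound $2^{-q}\rho_{n,q}(T')+m^2e^{-n\tau/16}$. The lemma follows with $c=\tau/(32T)$ and $q_0$ large. ∎

## 3. Proofs of Theorems

**Proof of Theorem 1.3.** When $\theta<\infty$, Lemma 2.2 gives the convergent subsequences and shows that all limit points lie in $\{L^f:H(f)\le\theta\}$. For $\theta=0$ this set is $\{L\}$, and nothing more is needed.

Let $\theta>0$, and fix $f$ and $\sigma$ with $H(f)<\sigma<\theta$. Put $\mu=f\Lambda$. Let $\mathcal N$ contain one minimizer of $k$ from each block, and put $b_n=\sigma k(n)$. Then $\sum_{\mathcal N}e^{-b_n}=\infty$.

Fix an integer $r\ge1$. Let $B_1,\dots,B_d$ be the partition of $A(r\mathbf 1)$ generated by the sets $A(y)$, where $y$ runs through the grid of mesh $2^{-r}$ in $[0,r]^m$. Take $B_{n,l}=(k/n)B_l$ and $z_{n,l}=[k\mu(B_l)]$. The $B_l$ have $\Lambda$-null boundaries, so $np_{n,l}/k\to\Lambda(B_l)$. By (2.5), Stirling's formula and Jensen's inequality,
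$$-\frac1k\log P(G_n)\le\sum_{l}\Big(\mu(B_l)\log\frac{\mu(B_l)}{\Lambda(B_l)}-\mu(B_l)+\Lambda(B_l)\Big)+o(1)\le H(f)+o(1).$$
Here sets with $\Lambda(B_l)=0$ contribute nothing.

Lemma 2.3 applies. Almost surely, for infinitely many $n$, we have $|\mu_{n,k}(A(y))-\mu(A(y))|\le d/k$ at all grid points $y$. This holds for every $r$. A diagonal argument and Lemma 2.1 show that $L^f$ is almost surely a limit point.

The family $\{L^f:H(f)<\theta\}$ consists of continuous functions and is thus separable, and the set of limit points is closed. Hence almost surely all members of the family are limit points. This proves (b).

Finally, let $H(f)=\theta\in(0,\infty)$ and $f_\eta=(1-\eta)f+\eta$ for $0<\eta<1$. By convexity $H(f_\eta)<\theta$. With $y$ as in (1.9), the nesting argument used for (2.1) gives
$$|L^{f_\eta}(x)-(1-\eta)L^f(x)-\eta L(y)|\le\eta\sum_i|y_i-x_i|.$$
So $L^{f_\eta}\to L^f$ uniformly on bounded sets as $\eta\downarrow0$, and $L^f$ is a limit point too. ∎

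**Proof of Theorem 1.2.** (a) If $\theta=0$, Theorem 1.3 gives (1.4). Suppose $\theta>0$ and $0<\lambda=\lambda_{ab}<1$. The cells at the corner $(1,1)$, regarded as subsets of $E$, have $\Lambda$-measures $\lambda,1-\lambda,1-\lambda$. Let $f=1+\eta/\lambda$ on $Q_1$, $f=1-\eta/(1-\lambda)$ on $Q_2\cup Q_3$, and $f=1$ elsewhere. For small $\eta>0$ we have $H(f)<\theta$, while
$$L^f(e_a+e_b)=L(e_a+e_b)-\eta.$$
By Theorem 1.3, $\limsup_nD_{n,k(n)}(1)\ge\eta$ almost surely.

(b) *Sufficiency.* Fix $T$ and $\delta$ as in Lemma 2.4, and let $j$ be large. For each value $q$ taken by $k$ on $N_j$, apply the lemma with the smallest $n\in N_j$ for which $k(n)=q$. Summing over $q$,
$$P\Big(\max_{n\in N_j}D_{n,k(n)}(T)>\delta\Big)\le\max_{n\in N_j}\rho_{n,k(n)}(T')+2^je^{-c2^j}.$$
Now (1.4) follows from (1.8) and the Borel–Cantelli lemma.

*Necessity.* Suppose the series in (1.8) diverges for some $T$. In each block choose an integer $n$, a pair $a<b$ and a corner at which the maximum is attained. Call the maximum $\rho_n$, and write $q=k(n)$ and $\omega=Y/M$. Then
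$$\rho_n=(1-p)^nM^{(T+1/T)q}\,\omega^{q/T}.$$

If $p>\sqrt{q/n}$ and $n$ is large, (2.8) gives $\rho_n\le e^{-\sqrt n/4}$. Discard the $n$ with $p>\sqrt{q/n}$ or $\rho_n=0$, and call the remaining set $\mathcal N$. Then $\sum_{\mathcal N}\rho_n=\infty$. Along $\mathcal N$ we have $p\to0$, and hence $\omega\to0$.

Put $b_n=-\log\rho_n$ and $W=M\omega^{-1/(4T)}$, so that $W\to\infty$. For large $n\in\mathcal N$,
$$\frac{np}2+q\le b_n\le2np+\frac qT\log\frac1\omega\le6qW,\tag{3.1}$$
where the first inequality comes from (2.8).

We now prescribe counts $z_1,z_2,z_3$ for the three cells. Let $z=[q/(4T)]$. Assign $z$ observations to $Q_1$ if $\lambda_{ab}=0$, and $z$ observations to each of $Q_2$ and $Q_3$ if $\lambda_{ab}=1$. If $np\ge q$, assign a further $(T+2)q$ observations to the most probable cell. The total is at most $(T+3)q$. By (2.5) and $z_l!\le((T+3)q)^{z_l}$, for large $n$,
$$P(G_n)\ge C^{-q}(1-p)^n\prod_{l=1}^3\Big(\frac nqP(U\in Q_l)\Big)^{z_l}.$$

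There are at most $q/(2T)$ observations of the first kind, and each contributes a factor at least $Y\ge\omega$ to the product. Each further observation contributes at least $np/(3q)\ge M/6$. When there are no further observations, $M\le2$. In both cases, for large $n\in\mathcal N$,
$$P(G_n)\ge C^{-q}(1-p)^nM^{(T+2)q}\omega^{q/(2T)}\ge\big(C^{-1}M\omega^{-1/(2T)}\big)^q\rho_n\ge W^q\rho_n\ge b_n^4e^{-b_n}.$$
The last step uses (3.1) and $q,W\to\infty$. By (3.1) and Lemma 2.3, almost surely infinitely many $G_n$ occur.

On $G_n$ consider the point
$$x=q^{-1}\big((z_1+z_2)e_a+(z_1+z_3)e_b\big)\in[0,T+3]^m.$$
The observations counted by $L_n(x)$ are exactly those in the three cells, so $L_n(x)=(z_1+z_2+z_3)/q$. By (2.6), $q|L_n(x)-L(x)|$ equals $z_1$ if $\lambda_{ab}=0$, and equals $\min(z_2,z_3)$ if $\lambda_{ab}=1$. Either way it is at least $z$. Therefore $\limsup_nD_{n,k(n)}(T+3)\ge1/(4T)$ almost surely. ∎

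**Proof of Theorem 1.1.** Suppose first that $L$ is non-degenerate. Then $v(t)$ has a limit in $(0,1/4]$, so (1.5) says that $\sum n^{-1}e^{-\varepsilon k(n)}<\infty$ for all $\varepsilon>0$. By Cauchy's condensation test this means $\theta=0$. Theorem 1.2(a) gives the equivalence, and Lemma 2.2 gives (1.6).

From now on $L$ is degenerate. In (1.7) take $s=t=k/n$ and the pair at which $v(k/n)$ is attained. By the equality case of (2.7), $Y\ge v(k/n)$. Since $v(k/n)\to0$, for large $n$,
$$\rho_{n,k}(T)\ge e^{-4k}v(k/n)^{k/T}\ge v(k/n)^{2k/T}.$$
Also $\sum_{n\in N_j}1/n\le1$. Hence (1.8) implies (1.5), and by Theorem 1.2(b) so does (1.4).

It remains to derive (1.6) from (1.5). Put
$$v_i=\max\{v(t):2^{-i-1}\le t\le2^{-i}\},\qquad J(q)=\max\{j:k(2^j)\le q\}.$$
We claim that
$$\sum_{q\ge1}q\sum_{i=0}^{J(q)}v_i^{\varepsilon q}<\infty\quad\text{for every }\varepsilon>0.\tag{3.2}$$

The function $t\lambda_{ab}(t)$ is non-decreasing and 2-Lipschitz, so $|t\lambda_{ab}'(t)|\le2$ almost everywhere. Thus $v$ is 2-Lipschitz as a function of $\log t$. If $v_i>0$, there is consequently an open interval $I_i\subset(2^{-i-1},2^{-i})$, of length $v_i/4$ on the logarithmic scale, on which $v\ge v_i/2\ge v_i^2$.

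Let $t_n=k(n)/n$. Then $t_1=1$, and monotonicity of $k$ gives $\log t_n-\log t_{n+1}\le1/n$. Consider an $i\le J(q)-q-1$ with $v_i>2^{3-i}$. At $n^*=2^{J(q)}$ we have $t_{n^*}\le2^{-i-1}$, so the sequence $(t_n)$ has crossed $I_i$ by time $n^*$.

Let $n'$ be the last $n<n^*$ with $t_n\ge\sup I_i$, and let $n''$ be the first $n>n'$ with $t_n\le\inf I_i$. Since $t_{n'+1}<2^{-i}$, we have $n'\ge2^i$. Therefore
$$\sum_{n'<n<n''}\frac1n\ge\frac{v_i}4-2^{-i}\ge\frac{v_i}8 .$$
For these $n$ we have $t_n\in I_i$ and $k(n)\le q$. They contribute at least $v_i^{1+2\varepsilon q}/8$ to the series in (1.5), whose sum we denote by $S(\varepsilon)$.

The intervals $I_i$ are disjoint. The indices with $v_i\le2^{3-i}$ satisfy $\sum v_i\le16$, and at most $q+1$ indices $i\le J(q)$ exceed $J(q)-q-1$. Hence
$$\sum_{i=0}^{J(q)}v_i^{1+2\varepsilon q}\le8S(\varepsilon)+16+q+1.$$
As $v_i\le1/4$, it follows that $\sum_{i\le J(q)}v_i^{4\varepsilon q}=O(q4^{-\varepsilon q})$. This proves (3.2), because $\varepsilon$ is arbitrary.

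Now fix $T$ and $\delta$, take $T',q_0,c$ from Lemma 2.4 with $q_0\ge T'$, and put $\varepsilon=1/(2T')$. We estimate $\rho_{n,q}(T')$ for $q_0\le q\le cn$. Write $\xi=nw/q$. If $t_0$ is small enough and $0<w\le t_0$, then (2.7) gives $\Delta\le2wv(w)$, and
$$(1-p)^nM^{T'q}Y^{q/T'}\le\Big(2\xi e^{-T'\xi}(1+2\xi)^{(T')^2}v(w)\Big)^{q/T'}\le\big(C\min(\xi,\xi^{-1})\,v(w)\big)^{q/T'}\le\min(\xi,\xi^{-1})\,v(w)^{\varepsilon q}.$$
For $w>t_0$, (2.8) bounds the left side by $e^{-cn}$, after decreasing $c$ if necessary.

If $n=2^j$ and $2^{-i-1}\le w\le2^{-i}$, then $\min(\xi,\xi^{-1})\le2q2^{-|i-j|}$. Thus
$$\rho_{2^j,q}(T')\le e^{-c2^j}+2q\sum_{i\ge0}2^{-|i-j|}v_i^{\varepsilon q}.$$
Moreover,
$$\sum_{j=0}^{J(q)}\sum_{i\ge0}2^{-|i-j|}v_i^{\varepsilon q}\le3\sum_{i=0}^{J(q)}v_i^{\varepsilon q}+2\cdot4^{-\varepsilon q}.$$
Combining these bounds with (3.2) and Lemma 2.4, we get
$$\sum_{(j,q):\ j\le J(q),\ q_0\le q\le c2^j}P\Big(\max_{n\in N_j}D_{n,q}(T)>\delta\Big)<\infty.$$
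If $n\in N_j$ is large and $k(n)\le q\le K(n)$, the pair $(j,q)$ occurs in this sum. The Borel–Cantelli lemma yields (1.6), and hence (1.4). ∎

**Proof of Corollary 1.1.** (a) Here $\kappa_j=k(2^j)$ is non-decreasing. If $\sum_je^{-\sigma\kappa_j}<\infty$, then $je^{-\sigma\kappa_j}\to0$. So $\theta=0$ forces $\kappa_j/\log j\to\infty$, which is the same as $k/\log\log n\to\infty$. The converse is immediate. Apply Theorem 1.2(a).

(b) We may restrict $r$ to positive integers. Then $v^r$ is 2-Lipschitz in $\log t$, so for $n\ge q$ the term $n^{-1}v(q/n)^r$ differs from $\int_{q/(n+1)}^{q/n}v(t)^r\,dt/t$ by at most $3/n^2$. Hence, for every $q\geq1$,
$$\int_0^1v(t)^r\frac{dt}t-5\le\sum_{n\ge q}\frac{v(q/n)^r}n\le\int_0^1v(t)^r\frac{dt}t+5.$$

Suppose the integral is finite. For any intermediate sequence, the terms of (1.5) with $k(n)=q\ge r/\varepsilon$ have sum $O(4^{-\varepsilon q})$, so (1.5) holds. Given an arbitrary intermediate $k$, apply (1.6) to the non-decreasing sequence $\min_{n'\ge n}k(n')$, with $K=k$. This gives (1.4).

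Suppose instead that the integral is infinite for every $r$. Start with $k(1)=1$. Keep $k(n)=q$ until the corresponding terms $n^{-1}v(q/n)^q$ add up to at least 1 and $n\ge(q+1)^2$, and then pass to $q+1$. This non-decreasing sequence satisfies (1.3) and violates (1.5) with $\varepsilon=1$. ∎

**Proof of Corollary 1.2.** Let $H(f)<\infty$ and $L^f(1,1)=2-r$ with $r\ge\lambda$, and take $y$ as in (1.9). At the corner $y$, the measure $f\Lambda$ gives mass $r$ to $Q_1$ and mass $2-2r$ to $Q_2\cup Q_3$.

Since $L$ is convex, homogeneous and symmetric, $L(y)\ge(2-\lambda)(y_1+y_2)/2$. Thus $\alpha:=\Lambda(Q_1)/L(y)\le\lambda/(2-\lambda)$. Write $\mathrm{kl}$ for the relative entropy of two Bernoulli laws. Jensen's inequality on $Q_1$ and on $Q_2\cup Q_3$ gives
$$H(f)\ge(2-r)\,\mathrm{kl}\Big(\frac r{2-r},\alpha\Big)\ge(2-r)\,\mathrm{kl}\Big(\frac r{2-r},\frac\lambda{2-\lambda}\Big)=I(r).$$

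Equality is attained by taking $y_1=y_2=(2-r)/(2-\lambda)$, letting $f$ be constant on each cell with masses $r,1-r,1-r$, and putting $f=1$ elsewhere. The result follows from Theorem 1.3 and the bound $L_n(1,1)\ge1$. ∎
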